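\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SGN}{C_{\psi_2}}
\newcommand{\LP}{L^2(\mathbb{P}^X)}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\begin{document}
\title{Short proofs of prediction error bounds for principal component regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, with explicit constants, of Wahl's bound for the
conditional prediction error of principal component regression (PCR). From the
same starting point we derive his comparison of PCR with the oracle method,
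under weaker conditions. No spectral gaps are involved, and the only
concentration inequality we use concerns the $d\times d$ sample covariance
matrix of the oracle method itself.
\end{abstract}

\section{Introduction}
\subsection{Model}
We observe independent copies $(Y_1,X_1),\dots,(Y_n,X_n)$ of a pair $(Y,X)$ with
\[
Y=\langle f,X\rangle+\epsilon,\qquad \E(\epsilon|X)=0,\qquad \E(\epsilon^2|X)=\sigma^2.
\]
Here $X$ is a centred random element of a separable Hilbert space $\mathcal H$
with $\E\|X\|^2<\infty$, and $f\in\mathcal H$ is to be estimated.

The main theorem of Wahl \cite[Theorem 1]{W18} bounds the prediction error of
PCR, given the design, by the risk bound of an oracle method plus two random
remainder terms related to the excess risk of principal component analysis
(PCA). To conclude that PCR matches the oracle, Wahl then bounds the
expectations of these terms. This second step takes up most of the proofs in
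\cite{W18}. It uses the excess risk bounds and eigenvalue deviation
inequalities of Rei\ss{} and Wahl \cite{RW20}, a further perturbation theorem
for blocks of spectral projectors, and a covering argument that locates
spectral gaps.

We simplify both steps. One interpolation inequality removes the interaction
between the source condition and the empirical projector, so that bias and
variance are both controlled by quadratic forms in powers of the covariance
operator (Lemma~\ref{LemBV}). Wahl's theorem then follows from the mean value
theorem (Theorem~\ref{ThmCond}). For the second step we bound the two quadratic
forms directly, on the event that is used to analyse the oracle. The result is
a single risk bound, valid for every sequence of eigenvalues
(Theorem~\ref{ThmMean}), from which the applications in \cite{W18} are read
off. The auxiliary Theorems 2 and 3 of \cite{W18} are bypassed rather than
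reproved.

The closest later work is Hucker and Wahl \cite[Theorem 1]{HW23}, which gives a
gap-free high probability bound without a source condition. Its proof is short
once the dimension-free concentration theorem of Koltchinskii and Lounici
\cite{KL17} and the eigenvalue inequalities of \cite{RW20} are granted. We need
neither of them. Source conditions are treated in \cite{BM18,DFH17} for general
spectral regularisation methods, with PCR defined through a threshold instead
of a dimension. Finer, instance-wise bounds are obtained by Lecu\'e, Li, and
Shang \cite{LLS25} under a gap condition, and by Kim et al.\ \cite{KFBLW26} for
designs with independent coordinates, using Schur multipliers. The origin of
the individual ideas used below is indicated where they occur.

\subsubsection*{Further notation}
The operator norm and the Hilbert--Schmidt norm are written $\|\cdot\|_\infty$
and $\|\cdot\|_2$, and $g\otimes h$ is the operator
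$x\mapsto\langle h,x\rangle g$. The values of the constants $c,C>0$ may differ
between occurrences.

\subsection{Principal component analysis}
Write the covariance operator and its empirical version as
\[
\Sigma=\E\, X\otimes X=\sum_{j\ge1}\lambda_jP_j,\qquad
\hat\Sigma=\frac1n\sum_{i=1}^nX_i\otimes X_i=\sum_{j\ge1}\hat\lambda_j\hat P_j,
\]
with non-increasing eigenvalues, $P_j=u_j\otimes u_j$,
$\hat P_j=\hat u_j\otimes\hat u_j$, and orthonormal bases $(u_j)$ and
$(\hat u_j)$. As in \cite{W18}, $\Sigma$ is taken to be injective. Throughout,
$1\le d\le\dim\mathcal H$, and $\lambda_k=0$ for $k>\dim\mathcal H$. A
condition or an index set in a subscript denotes the corresponding sum, as in
$P_{\le d}=\sum_{j\le d}P_j$, $\hat P_J=\sum_{j\in J}\hat P_j$, and
$\tr_{>d}(\Sigma)=\sum_{k>d}\lambda_k$. The ranges of $P_{\le d}$ and
$\hat P_{\le d}$ are $U_d$ and $\hat U_d$. We put
\[
\|g\|_{\LP}^2=\langle g,\Sigma g\rangle,\qquad
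\|g\|_n^2=\langle g,\hat\Sigma g\rangle,\qquad
\mathcal E^{PCA}_{\le r}(\mu)=\sum_{k\le r}(\lambda_k-\mu)\|P_k\hat P_{>r}\|_2^2.
\]
The last quantity is one of the two parts of the excess risk of PCA
\cite[Lemma 2.6]{RW20}. Only its definition will be used.

\subsection{Principal component regression}
The PCR estimator $\hat f_d$ minimises
$\sum_{i=1}^n(Y_i-\langle g,X_i\rangle)^2$ over $g\in\hat U_d$. It is unique if
$\hat\lambda_d>0$. For bounds in expectation we use the truncated estimator of
\cite{W18},
\[
\tilde f_d=\hat f_d\,\mathbf 1(\hat\lambda_d\ge\lambda_d/2).
\]
We always assume the source condition
\begin{equation}\label{EqSource}
f=\Sigma^sh,\qquad s\ge0,\quad h\in\mathcal H,
\end{equation}
which is no restriction if $s=0$.

\subsection{The oracle estimator}
The oracle performs least squares on $U_d$ in place of $\hat U_d$. For
sub-Gaussian $X$ and $d\le cn$, its risk (after a similar truncation) is at
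most
\[
C\Big(\lambda_{d+1}^{1+2s}\|h\|^2+\frac{\sigma^2d}{n}\Big)
\]
plus an exponentially small term \cite[Corollary 1]{W18}. We quote this bound
only for comparison. Behind it is the fact that the event
\begin{equation}\label{EqEvent}
\mathcal A=\big\{\|g\|_{\LP}^2\le2\|g\|_n^2\text{ for all }g\in U_d\big\}
\end{equation}
has high probability. In Section~\ref{SecMean} we analyse PCR on this same
event.

\section{Analysis of the prediction error}
\subsection{The bias-variance decomposition}
Let $B$ be the closed unit ball of $\hat U_d^\perp$, and set
\[
M=\sup_{v\in B}\langle v,\Sigma^{1+2s}v\rangle,\qquad
V=\sum_{j\le d}\frac{\langle\hat u_j,\Sigma\hat u_j\rangle}{\hat\lambda_j}.
\]

\begin{lemma}\label{LemBV}
On the event $\{\hat\lambda_d>0\}$,
\[
\E\big(\|\hat f_d-f\|_{\LP}^2\,|\,X_1,\dots,X_n\big)\le M\|h\|^2+\frac{\sigma^2}{n}V.
\]
\end{lemma}

\begin{proof}
Since $\hat\Sigma\hat u_j=\hat\lambda_j\hat u_j$, the normal equations give
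\[
\hat f_d-f=-\hat P_{>d}f+\sum_{j\le d}\xi_j\hat u_j,\qquad
\xi_j=\frac1{n\hat\lambda_j}\sum_{i=1}^n\epsilon_i\langle X_i,\hat u_j\rangle.
\]
Given the design, the $\xi_j$ are centred and uncorrelated, with variances
$\sigma^2/(n\hat\lambda_j)$. Hence the conditional risk equals
$\|\Sigma^{1/2}\hat P_{>d}\Sigma^sh\|^2+\sigma^2V/n$.

Let $p=1+2s$ and $0\le a\le p$. For $v\in B$, the weights
$\langle v,u_k\rangle^2$ sum to at most one, so H\"older's inequality gives
$\langle v,\Sigma^av\rangle\le\langle v,\Sigma^pv\rangle^{a/p}$ (with $0^0=1$).
Thus $\|\Sigma^{a/2}\hat P_{>d}\|_\infty^2\le M^{a/p}$. Taking $a=1$ and
$a=2s$, we get
\[
\|\Sigma^{1/2}\hat P_{>d}\Sigma^s\|_\infty^2
\le\|\Sigma^{1/2}\hat P_{>d}\|_\infty^2\,\|\Sigma^s\hat P_{>d}\|_\infty^2
\le M^{1/p}M^{2s/p}=M.\qedhere
\]
\end{proof}

The first paragraph is the usual decomposition, cf.\ \cite[Lemma 1]{W18}.
Splitting a projector into two factors and interpolating is a classical device
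in regularisation by projection, see \cite{PV90,EHN96}.

\subsection{Bounds for the prediction error}
The next result contains \cite[Theorem 1]{W18}, with the same remainder terms.
The constants are explicit, and the hypothesis $r_{d'}\le C_1d$ made there is
not needed.

\begin{thm}\label{ThmCond}
Grant \eqref{EqSource}. Let $0=r_0<r_1<\dots<r_{d'}\le\dim\mathcal H$ be
integers with $r_{d'}\ge d$ and $\lambda_{r_{l-1}+1}\le C_2\lambda_{r_l}$ for
$1\le l\le d'$, and let $J_l=\{r_{l-1}+1,\dots,r_l\}$. If $0\le r\le d$ and
$\hat\lambda_d\ge\lambda_d/2$, then
\begin{align*}
&\E\big(\|\hat f_d-f\|_{\LP}^2\,|\,X_1,\dots,X_n\big)\\
&\qquad\le\lambda_{r+1}^{1+2s}\|h\|^2+(1+2s)\lambda_1^{2s}R_1
+\frac{2\sigma^2}{n}\big(C_2d+\max(1,\lambda_1)R_2\big),
\end{align*}
where $R_1=\mathcal E^{PCA}_{\le r}(\lambda_{r+1})\|h\|^2$ and
\[
R_2=\sum_{2\le l\le d'}\lambda_{r_l}^{-1}\sum_{k\le r_{l-1}}
(\lambda_k-\lambda_{r_{l-1}+1})\|\hat P_{J_l}P_k\|_2^2
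+\lambda_d^{-1}\sum_{j\le d}\mathbf 1(\hat\lambda_j<\lambda_j/2).
\]
\end{thm}

\begin{proof}
For $q\ge1$ and $m\ge0$, the mean value theorem gives
$\lambda_k^q\le\lambda_{m+1}^q+q\lambda_1^{q-1}(\lambda_k-\lambda_{m+1})_+$
for all $k$. Hence, whenever $\|v\|\le1$,
\begin{equation}\label{EqMVT}
\langle v,\Sigma^qv\rangle\le\lambda_{m+1}^q
+q\lambda_1^{q-1}\sum_{k\le m}(\lambda_k-\lambda_{m+1})\langle v,u_k\rangle^2.
\end{equation}
Every $v\in B$ satisfies $v=\hat P_{>r}v$, and therefore
$\langle v,u_k\rangle^2\le\|P_k\hat P_{>r}\|_2^2$. So \eqref{EqMVT} with
$q=1+2s$ and $m=r$ yields
\[
M\le\lambda_{r+1}^{1+2s}+(1+2s)\lambda_1^{2s}\,\mathcal E^{PCA}_{\le r}(\lambda_{r+1}).
\]
Next, let $j\le d$ belong to $J_l$. If $\hat\lambda_j<\lambda_j/2$, we bound
the $j$th term of $V$ by $\lambda_1/\hat\lambda_d\le2\lambda_1/\lambda_d$.
Otherwise $\hat\lambda_j\ge\lambda_{r_l}/2$, and \eqref{EqMVT} with $q=1$ and
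$m=r_{l-1}$ bounds this term by
\[
2C_2+2\lambda_{r_l}^{-1}\sum_{k\le r_{l-1}}
(\lambda_k-\lambda_{r_{l-1}+1})\langle\hat u_j,u_k\rangle^2.
\]
As $\sum_{j\in J_l}\langle\hat u_j,u_k\rangle^2=\|\hat P_{J_l}P_k\|_2^2$,
summation over $j$ gives $V\le2C_2d+2\max(1,\lambda_1)R_2$. Now apply
Lemma~\ref{LemBV}.
\end{proof}

The bound for $V$ is in substance the computation in
\cite[Proposition 4]{W18}. The gain lies in the bias. After interpolation it
obeys the same inequality \eqref{EqMVT} as the variance, so the successive
decompositions of $\hat P_{>d}f$ and the separate cases $s=0$, $0<s\le1/2$, and
$s>1/2$ in \cite[Propositions 2 and 3]{W18} disappear.

\section{Bounds for the mean squared prediction error}\label{SecMean}
\subsection{Bias and variance on the oracle event}
Instead of estimating $R_1$ and $R_2$, we go back to $M$ and $V$. Suppose that
$\nu=\lambda_{d+1}$ is positive, and define
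\[
T=\sum_{k\ge1}\max(\lambda_k,\nu)^{1/2}P_k,\qquad
D=T^{-1}(\hat\Sigma-\Sigma)T^{-1},\qquad\delta=\|D\|_\infty.
\]
The following bounds are deterministic. They do not require $\delta$ to be
small, which is why second moments will suffice outside $U_d$.

\begin{proposition}\label{PropMV}
On the event $\mathcal A$ from \eqref{EqEvent}, we have
$\hat\lambda_d\ge\lambda_d/2$ and
\[
V\le6d+32\|P_{\le d}DP_{>d}\|_2^2,\qquad
M\le(4\nu)^{1+2s}+100\lambda_1^{2s}\nu\delta^2.
\]
\end{proposition}

\begin{proof}
On $\mathcal A$, every unit vector $g\in U_d$ has $\|g\|_n^2\ge\lambda_d/2$, so
$\hat\lambda_d\ge\lambda_d/2$ by the min-max principle. Given $r\le d$ and
$v\in\mathcal H$, write $g=P_{\le r}v$ and $w=P_{>r}v$. Since
$\langle g,\Sigma w\rangle=0$ and $Tg=\Sigma^{1/2}g\in U_d$,
\begin{equation}\label{EqCross}
|\langle g,\hat\Sigma w\rangle|=|\langle Tg,DTw\rangle|
\le\|\Sigma^{1/2}g\|\,\|P_{\le d}DTw\|.
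\end{equation}

\emph{Variance.} Take $r=d$ and $v=\hat u_j$ with $j\le d$, so that
$Tw=\sqrt\nu P_{>d}\hat u_j$. Put $a=\|\Sigma^{1/2}g\|$ and
$b=\sqrt\nu\|P_{\le d}DP_{>d}\hat u_j\|$. We expand the square, drop
$\|w\|_n^2$, and use \eqref{EqEvent} and \eqref{EqCross}:
\[
\hat\lambda_j=\|g+w\|_n^2\ge a^2/2-2ab\ge a^2/4-4b^2.
\]
Together with $\nu\le2\hat\lambda_j$, this shows that
\[
\langle\hat u_j,\Sigma\hat u_j\rangle\le a^2+\nu\le4\hat\lambda_j+16b^2+\nu
\le\hat\lambda_j\big(6+32\|P_{\le d}DP_{>d}\hat u_j\|^2\big).
\]
Dividing by $\hat\lambda_j$ and summing over $j\le d$ gives the bound for $V$.

\emph{Bias.} Let $r\le d$ be the number of indices $k$ with $\lambda_k>4\nu$,
and put
\[
y=\sup_{v\in B}\|\Sigma^{1/2}P_{\le r}v\|,\qquad
z=\sup_{v\in B}\|P_{\le r}v\|\le\min\Big(1,\frac{y}{2\sqrt\nu}\Big).
\]
Splitting the spectrum at $4\nu$ gives
$M\le(4\nu)^{1+2s}+\lambda_1^{2s}y^2$, so it remains to show that
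$y\le10\sqrt\nu\,\delta$. By the min-max principle,
$\hat\lambda_{d+1}\le\|P_{>d}\hat\Sigma P_{>d}\|_\infty\le\nu(1+\delta)$. For
$v\in B$ we have $\hat\Sigma v\in\hat\lambda_{d+1}B$, and thus
\[
\langle g,\hat\Sigma v\rangle=\langle P_{\le r}v,P_{\le r}\hat\Sigma v\rangle
\le\nu(1+\delta)z^2\le\tfrac14y^2+\tfrac12\sqrt\nu\,\delta y.
\]
Moreover $\|Tw\|\le2\sqrt\nu$, so
$|\langle g,\hat\Sigma w\rangle|\le2\sqrt\nu\,\delta y$ by \eqref{EqCross}.
With \eqref{EqEvent} we obtain
\[
\tfrac12\|\Sigma^{1/2}g\|^2\le\|g\|_n^2
=\langle g,\hat\Sigma v\rangle-\langle g,\hat\Sigma w\rangle
\le\tfrac14y^2+\tfrac52\sqrt\nu\,\delta y.
\]
The supremum of the left-hand side over $v\in B$ is $y^2/2$. Hence
$y\le10\sqrt\nu\,\delta$.
\end{proof}

The bound for $y$ is a weighted inequality of Davis--Kahan type \cite{DK70}.
Absorbing the unknown quantity, and creating a gap by comparing $P_{\le r}$
with $\hat P_{>d}$ for some $r<d$, are ideas found in \cite{RW20}; see also
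\cite{MW20}. Normalisations like that of $D$ are standard, cf.\
\cite{BM18,HW23}.

\subsection{A risk bound without eigenvalue conditions}
We now impose the moment condition of \cite[Assumption 1]{W18}.

\begin{assumption}\label{SubGauss}
For some $\SGN>0$, all $g\in\mathcal H$, and all $k\ge1$,
\[
\big(\E|\langle g,X\rangle|^k\big)^{1/k}\le\SGN\sqrt k\,\|g\|_{\LP}.
\]
\end{assumption}

We use the following textbook fact \cite[Theorem 4.6.1 and its proof]{V18},
which is Bernstein's inequality combined with a union bound over a net of the
sphere. If $Z_1,\dots,Z_n$ are independent copies of a centred random vector in
$\mathbb R^d$ that has identity covariance and satisfies
Assumption~\ref{SubGauss}, then for every $t\ge0$, with probability at least
$1-2e^{-t}$,
\begin{equation}\label{EqNet}
\Big\|\frac1n\sum_{i=1}^nZ_i\otimes Z_i-I\Big\|_\infty
\le C\Big(\sqrt{\frac{d+t}{n}}+\frac{d+t}{n}\Big),
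\end{equation}
where $C$ depends only on $\SGN$.

\begin{thm}\label{ThmMean}
Grant \eqref{EqSource} and Assumption~\ref{SubGauss}. Let
$\rho=\tr_{>d}(\Sigma)/\lambda_{d+1}$, with $\rho=0$ if $\lambda_{d+1}=0$.
There are $c_0,C>0$, depending only on $\SGN$, such that for all $d\le c_0n$,
\[
\E\|\tilde f_d-f\|_{\LP}^2\le(4\lambda_{d+1})^{1+2s}\|h\|^2
+\Big(6+\frac{C\rho}{n}\Big)\frac{\sigma^2d}{n}+CR,
\]
where
\[
R=\lambda_1^{2s}\,\frac{d+\rho}{n}\tr_{>d}(\Sigma)\|h\|^2
+\Big(\lambda_1^{1+2s}\|h\|^2+\frac{\lambda_1}{\lambda_d}\frac{\sigma^2d}{n}\Big)e^{-c_0n}.
\]
\end{thm}

\begin{proof}
Let $\delta_0$ be the left-hand side of \eqref{EqNet} for
$Z_i=(\lambda_j^{-1/2}\langle X_i,u_j\rangle)_{j\le d}$. The event $\mathcal A$
contains $\{\delta_0\le1/2\}$. Taking $t=c_0n$ in \eqref{EqNet} with $c_0\le1$
small enough, and also integrating the tail bound, we get
\[
\mathbb P(\mathcal A^c)\le2e^{-c_0n},\qquad\E\delta_0^2\le Cd/n.
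\]
For every design, the conditional risk of $\tilde f_d$ is at most
$\lambda_1^{1+2s}\|h\|^2+2\lambda_1\lambda_d^{-1}\sigma^2d/n$. This follows
from Lemma~\ref{LemBV} if $\hat\lambda_d\ge\lambda_d/2$, and from
$\tilde f_d=0$ otherwise. So the contribution of $\mathcal A^c$ is covered by
the last term of $R$.

On $\mathcal A$ we have $\tilde f_d=\hat f_d$. If $\lambda_{d+1}=0$, then
$U_d=\mathcal H$, hence $M=0$ and $V\le2d$ on $\mathcal A$, and
Lemma~\ref{LemBV} finishes the proof. Otherwise $\rho\ge1$, and it remains to
take expectations in Proposition~\ref{PropMV}. Each entry of $D$ is a centred
mean of $n$ independent variables. By the Cauchy--Schwarz inequality and the
fourth moment bound in Assumption~\ref{SubGauss},
\[
\E\langle u_j,Du_k\rangle^2\le\frac{16\SGN^4}{n}\,\omega_j\omega_k,\qquad
\omega_k=\min(1,\lambda_k/\nu).
\]
Since $\sum_{k\le d}\omega_k=d$, $\sum_{k>d}\omega_k=\rho$, and
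$\|P_{\le d}DP_{\le d}\|_\infty=\delta_0$, it follows that
\begin{align*}
\E\|P_{\le d}DP_{>d}\|_2^2&\le Cd\rho/n,\\
\E\delta^2\le2\E\delta_0^2+2\E\|D-P_{\le d}DP_{\le d}\|_2^2
&\le C(d+2d\rho+\rho^2)/n\le C(d+\rho)\rho/n.
\end{align*}
Combine these bounds with Lemma~\ref{LemBV} and Proposition~\ref{PropMV}, and
note that $\nu\rho=\tr_{>d}(\Sigma)$.
\end{proof}

\subsection{Applications}
We recover the risk bounds of \cite[Section 3.2]{W18}. Condition
\eqref{EqSource} and Assumption~\ref{SubGauss} are in force throughout.

\subsubsection{The isotropic case}
If $\mathcal H$ is finite-dimensional and $\Sigma=I$, then $M\le1$, and
$V\le2d$ whenever $\hat\lambda_d\ge1/2$. Lemma~\ref{LemBV} alone gives
$\E\|\tilde f_d-f\|_{\LP}^2\le\|f\|^2+2\sigma^2d/n$.

\subsubsection{Exponential decay}
If $\lambda_j=e^{-\alpha j}$ with $\alpha>0$, then
$\rho=(1-e^{-\alpha})^{-1}$. For $d\le c_0n/\max(1,\alpha)$ we have
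$e^{-c_0n}\le\lambda_d$, and Theorem~\ref{ThmMean} with $s=0$ becomes
\[
\E\|\tilde f_d-f\|_{\LP}^2\le C\Big(e^{-\alpha d}\|f\|^2+\frac{\sigma^2d}{n}\Big),
\]
with $C$ depending only on $\alpha$ and $\SGN$.

\subsubsection{Convex structures}
Of \cite[Assumption 2]{W18} we need only the following consequence of the case
$j=d+1$:
\begin{equation}\label{EqConv}
\sum_{k>d+1}\frac{\lambda_k}{\lambda_{d+1}-\lambda_k}\le C_1(d+1)\log(e(d+1)).
\end{equation}

\begin{corollary}
There are $c,C>0$, depending only on $\lambda_1$, $s$, $C_1$, and $\SGN$, such
that \eqref{EqConv} and $d\log(ed)\le cn$ imply
\begin{align*}
\E\|\tilde f_d-f\|_{\LP}^2
&\le C\Big(\lambda_{d+1}^{1+2s}\|h\|^2+\frac{\sigma^2d}{n}
+\frac{d\log(ed)}{n}\tr_{>d}(\Sigma)\|h\|^2\Big)\\
&\quad+C\Big(\lambda_1\|h\|^2+\lambda_d^{-1}\frac{\sigma^2d}{n}\Big)e^{-cn}.
\end{align*}
\end{corollary}

\begin{proof}
The left-hand side of \eqref{EqConv} is at least $\rho-1$. Hence
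$\rho\le Cd\log(ed)\le Cn$, and Theorem~\ref{ThmMean} gives the claim.
\end{proof}

This implies \cite[Corollary 2]{W18}, which requires $d^2\log(ed)\le cn$ and
has $\tr(\Sigma)$ and $e^{-cn/d^2}$ in place of $\lambda_1$ and $e^{-cn}$.

\subsubsection{Exact and approximate polynomial decay}
\begin{corollary}
Let $C_{ev}^{-1}j^{-\alpha}\le\lambda_j\le C_{ev}j^{-\alpha}$ for all $j\ge1$,
where $\alpha>1$ and $C_{ev}\ge1$. Then for all $d\le c_0n$,
\[
\E\|\tilde f_d-f\|_{\LP}^2\le C\Big(d^{-\alpha-2s\alpha}\|h\|^2
+\frac{d^{2-\alpha}}{n}\|h\|^2+\frac{\sigma^2d}{n}\Big),
\]
with $C$ depending only on $C_{ev}$, $\alpha$, $s$, and $\SGN$.
\end{corollary}

\begin{proof}
In Theorem~\ref{ThmMean}, insert $\tr_{>d}(\Sigma)\le Cd^{1-\alpha}$,
$\rho\le Cd$, $\lambda_1/\lambda_d\le Cd^\alpha$, and
$e^{-c_0n}\le e^{-d}\le Cd^{-\alpha-2s\alpha}$.
\end{proof}

Compared with \cite[Corollary 3]{W18}, the range $d^2\log(ed)\le cn$ is
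extended to $d\le c_0n$, and a factor $\log(ed)$ is removed from the middle
term. Since $d^{2-\alpha}\le d$, a dimension $d$ of order
$n^{1/(2s\alpha+\alpha+1)}$ gives the rate
$n^{-(2s\alpha+\alpha)/(2s\alpha+\alpha+1)}$ of \cite[Section 3.2.3]{W18},
uniformly over bounded sets of $h$.

\end{document}
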